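\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\head}[1]{\medskip\par\noindent{\bf #1}\ }
\begin{document}

\begin{center}
{\bf Extreme deviations: limits of accuracy and exceptional tails}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The extreme-deviation formula of Frisch and Sornette approximates the probability density function (pdf) of a sum of $n$ independent variables with pdf $e^{-f}$, at the point $nx$, using only $f(x)$ and $f''(x)$. We determine how accurate it can be as $x\to\infty$. We assume throughout that the pdf is bounded, that $f''$ is continuous and positive for large $x$, and that $1/\sqrt{f''}$ is self-neglecting. No third derivative and no regular variation are required. If $f(x)=x^{\gamma+o(1)}$, the modulus of the relative error, multiplied by $x^2f''(x)$, has upper limit at least $\frac{n^2-1}{24n}|(\gamma-2)(\gamma-\gamma_n)|$, where $\gamma_n=(5n-1)/(n+1)$. Pure powers with $\gamma>1$ attain this bound. The formula can be exact for all large $x$ only if $f\sim Cx^2$ or $f\sim Cx^{\gamma_n}$. For every $n\ge2$ we construct a log-concave pdf of the second kind for which it is exact for all large $x$.

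Under the same assumptions, the formula can hold uniformly in $n$ only if $f\sim Cx^2$ or $f\sim Cx^5$, and both cases occur. For products of random variables whose logarithms satisfy these assumptions, with $f''\to\infty$, we obtain a sharp lower bound with no exceptional positive exponent.
\end{abstract}

\section{Introduction}

Let
\be
S_n=x_1+\cdots+x_n,\qquad n\ge2,
\ee
be a sum of independent variables with a common pdf $p=e^{-f}$, and let $P_n$ be the pdf of $S_n$. Frisch and Sornette \cite{FS} studied the r\'egime of extreme deviations, where $n$ is fixed and the mean $x=S_n/n$ is large. If $f$ is convex and $f''$ varies gently, all the terms are then close to $x$, and
\be
P_n(nx)\simeq P_n^{\rm as}(nx)\equiv\frac{e^{-nf(x)}}{\sqrt n}\left(\frac{2\pi}{f''(x)}\right)^{\frac{n-1}2}.
\label{FS}
\ee
This formula is attractive because it is local. It uses the pdf near one point, whereas the theory of large deviations needs its Laplace transform.

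One may try to improve (\ref{FS}) in two directions, by showing that its error is very small or by allowing many terms. For a given smooth $f$, the next term of Laplace's method gives the error. It does not tell us whether another $f$ with the same growth, perhaps an irregular one, could do better through cancellations. We show that, among tails obeying the usual self-neglect condition, no choice beats the pure power at the natural order $1/(x^2f'')$. The error of that order vanishes for two growth rates. One is the Gaussian rate. The other is $f\sim Cx^{\gamma_n}$, with
\be
\gamma_n=\frac{5n-1}{n+1}=3,\ \frac72,\ \frac{19}5,\ 4,\ \ldots\ \longrightarrow\ 5,
\ee
and at this rate a suitable choice of $f$ removes the error altogether.

Section~\ref{s:sums} contains the lower bound and the results on exceptional tails. Section~\ref{s:large} treats uniformity in $n$ and discusses earlier work. Products are the subject of Section~\ref{s:prod}, and Section~\ref{s:ex} gives examples. The main proofs are in the Appendix.

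\section{Accuracy of the formula for sums of random variables}
\label{s:sums}

Unless otherwise stated, limits are taken as $x\to+\infty$. We call a pdf $p=e^{-f}$ {\em admissible} if it has the following two properties.
\begin{itemize}
\item[(i)] $p$ is bounded and, on some half-line $[x_0,\infty)$, $f$ is of class $C^2$ with $f''>0$.
\item[(ii)] The width $\sigma=1/\sqrt{f''}$ is self-neglecting: $\sigma(x)/x\to0$, and $\sigma(x+z\sigma(x))/\sigma(x)\to1$ locally uniformly in $z$.
\end{itemize}
Condition (ii) is that of Balkema, Kl\"uppelberg and Resnick \cite{BKR}. It is weaker than the hypothesis $f'''/(f'')^{3/2}\to0$ of Ref.~\cite{FS}, which says that $\sigma'\to0$.

We measure the error by
\be
R_n(x)=\frac{P_n(nx)}{P_n^{\rm as}(nx)},\qquad L_n(x)=\frac{\ln R_n(x)}{n-1}.
\ee
For admissible $p$ and fixed $n$ we have $R_n\to1$ (see Lemma~1), so that $R_n-1\sim(n-1)L_n$. We include the value $n=\infty$ by setting
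\be
L_\infty(x)=s(x)+f(x)+\frac12\ln\frac{f''(x)}{2\pi},\qquad
s(x)=\inf_\theta\ln\int e^{\theta(y-x)}p(y)\,dy .
\ee
Here $s$ is the Cram\'er function, with the sign used in Ref.~\cite{FS}. We shall need the constants
\be
a_n=\frac{n-1}{8n},\qquad c_n=\frac{n+1}{24n},\qquad \rho_n=\frac{a_n}{c_n}=\gamma_n-2,
\ee
and their limits $a_\infty=1/8$, $c_\infty=1/24$, $\rho_\infty=3$, $\gamma_\infty=5$.

The number of terms may depend on $x$. From now on, $n(x)$ is any function with values in $\{2,3,\ldots,\infty\}$ that has a limit $N$ in this set. The setting of Ref.~\cite{FS} is that of a constant, finite $n(x)$.

\head{Theorem 1} {\it Let $p$ be admissible and let $\gamma\in[1,\infty]$ be any limit point of $\ln f(x)/\ln x$. Then
\be
\limsup\ x^2f''(x)\,|L_{n(x)}(x)|\ \ge\ c_N\,|(\gamma-2)(\gamma-\gamma_N)| .
\label{lower}
\ee
Equality holds if $f(x)=Cx^\gamma+{\rm const}$ for large $x$, with $1<\gamma<\infty$.}

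\head{Theorem 2} {\it Let $p$ be admissible.

{\rm (a)} If $x^2f''(x)L_{n(x)}(x)\to0$, then $f''$ is regularly varying, with index $0$ or $\gamma_N-2$.

{\rm (b)} If $x^2f''(x)L_N(x)=O(x^{-\delta})$ for some $\delta>0$, and in particular if $L_N(x)=0$ for all large $x$, then there is $C\in(0,\infty)$ such that $f''(x)\to C$ or $f''(x)\sim Cx^{\gamma_N-2}$.}

\head{Theorem 3} {\it For every $N\in\{2,3,\ldots,\infty\}$ there is a pdf $e^{-f}$, with $f\in C^3(\mathbb R)$ and $f''>0$ everywhere, such that
\be
f''(x)\sim x^{\gamma_N-2},\qquad \frac{f'''(x)}{f''(x)^{3/2}}\to0,\qquad L_N(x)=0\ \hbox{ for all large }x.
\ee}

For finite $N$, this pdf turns (\ref{FS}) into an identity on a half-line. It is admissible, and it satisfies all the assumptions made in the Appendix of Ref.~\cite{FS}. Since the $\gamma_n$ are distinct, Theorem~2 also shows that an admissible pdf with this property for two values of $n$ must have $f''\to C$.

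A formal calculation explains the exponents. Pretend that $f$ is smooth, and keep the first correction in Laplace's method \cite{BO}. With $u=(f'')^{1/\rho_n}$, it reads
\be
L_n\approx-a_n\frac{f''''}{(f'')^2}+(a_n-c_n)\frac{(f''')^2}{(f'')^3}
=-\frac{a_n\rho_n}{f''}\,\frac{u''}{u}.
\label{formal}
\ee
This vanishes when $u$ is affine, that is, when $f''$ is constant or proportional to $(x-b)^{\rho_n}$.

The calculation is not a proof. The derivatives in (\ref{formal}) need not exist, and when they do, the omitted terms need not be smaller. The proof relies instead on monotonicity: if $f''$ is increased while its value at $x$ is kept fixed, then $L_n(x)$ decreases. So (\ref{formal}) survives as an inequality at any point where a smooth function touches $f''$ from one side. The same monotonicity allows us to solve the nonlocal equation $L_N=0$ exactly.

\section{Relation with large deviations and with earlier work}
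\label{s:large}

Frisch and Sornette observed that, at the level of logarithms, extreme and large deviations overlap when $n$ and $x$ are both large. For the full formula (\ref{FS}), the overlap is limited.

\head{Theorem 4} {\it Let $p$ be admissible.

{\rm (a)} Suppose that $R_{n(x)}(x)\to1$ for some integer-valued $n(x)$ such that $\liminf n(x)/(x^2f''(x))>0$. Then $f''$ is regularly varying, with index $0$ or $3$.

{\rm (b)} The uniform estimate
\be
\sup_{2\le n<\infty}|R_n(x)-1|\to0
\label{unif}
\ee
holds if and only if $L_\infty(x)=0$ for all large $x$. It implies $f(x)\sim Cx^2$ or $f(x)\sim Cx^5$ with $C>0$. Both cases occur among log-concave pdf's.}

\medskip
In (a) we have $n(x)\to\infty$ by (ii), and $x^2f''L_{n(x)}\to0$, so Theorem~2(a) applies. For (b), we use the estimate
\be
\sup_{2\le n<\infty}|\ln R_n(x)-nL_\infty(x)|\to0,
\label{saddle}
\ee
which follows from Lemma~1 of the Appendix and gives the equivalence at once. Theorem~2(b) then gives the two growth rates. The examples are the Gaussian and the pdf of Theorem~3 with $N=\infty$. QED.

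\medskip
First-order results of the type (\ref{FS}) go back to Rootz\'en \cite{Rootzen} and to Ref.~\cite{BKR}. Asmussen, Hashorva, Laub and Taimre \cite{AHLT} survey and extend them. The estimate (\ref{saddle}) is essentially the known tail accuracy of the saddlepoint approximation, for which see Barndorff-Nielsen and Kl\"uppelberg \cite{BNK} and Jensen \cite{Jensen}. Biret, Broniatowski and Cao \cite{BBC} give Edgeworth expansions when $n$ and $x$ both grow, assuming four derivatives and regular or rapid variation. These works pass from regularity of $f$ to accuracy of an approximation. We have not found in the literature a lower bound such as (\ref{lower}), or the exceptional tails of Theorems~2--4.

The nearest analogue of the question of exactness is the theorem of Daniels \cite{Daniels}: the renormalized saddlepoint approximation is exact for all $n$ only for the normal, gamma and inverse Gaussian laws. That approximation is built from the Laplace transform, and so differs from (\ref{FS}). Theorem~2 is of Mercerian type, in the sense of Chapter~5 of Ref.~\cite{BGT}.

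Several tools are borrowed. Lemma~1 is a classical Edgeworth calculation, included because we need it uniformly in $n$. Touching by test functions comes from the theory of viscosity solutions and monotone schemes \cite{CIL,BS}. Lemma~4 adapts the idea of Omori's maximum principle \cite{Omori}, and Theorem~3 uses iteration between a subsolution and a supersolution \cite{Sattinger}.

\section{Products of random variables}
\label{s:prod}

In Ref.~\cite{FS}, stretched exponentials are obtained by applying (\ref{FS}) to the logarithm of a product $X=m_1\cdots m_n$ of independent, identically distributed positive factors. Now $e^{-f}$ is the pdf of $\ln m_i$, and $R_n(x)$ is also the ratio of the true to the approximate pdf of the product at $X=e^{nx}$. For factors with a tail like $\exp(-m^\beta)$, the function $f$ grows exponentially, and (\ref{lower}) only says that an upper limit is infinite. The sharp statement is the following.

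\head{Theorem 5} {\it Let $p$ be admissible with $f''\to\infty$, and put $\beta=\limsup x^{-1}\ln f(x)\in[0,\infty]$. Then
\be
\liminf\ f''(x)\,L_{n(x)}(x)\ \le\ -c_N\beta^2 .
\ee
Equality holds for factors with pdf proportional to $m^{k-1}\exp(-Cm^\beta)$, where $k,C,\beta\in(0,\infty)$.}

\medskip
Thus no positive $\beta$ is exceptional. At arbitrarily large arguments, the formula overestimates the pdf of the product by a relative amount at least of order $1/f''$.

\section{Examples}
\label{s:ex}

Let $f(x)=Cx^\gamma+{\rm const}$ for large $x$, with $\gamma>1$. Inequality (\ref{touch}) below and its reverse give, uniformly in $n$,
\be
\ln R_n(x)=(n-1)\left[\frac{c_n(\gamma-2)(\gamma_n-\gamma)}{C\gamma(\gamma-1)\,x^\gamma}+O(x^{-3\gamma/2})\right].
\ee
If $\gamma\ne2,5$ and both $n$ and $x$ tend to infinity, (\ref{FS}) therefore holds precisely when $n=o(x^\gamma)$. So the threshold $x^2f''$ in Theorem~4(a) cannot be lowered.

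The exponent $\gamma_2=3$ can be seen directly. For $p\propto e^{-x^3}$ on $x>0$, the identity $(x+h)^3+(x-h)^3=2x^3+6xh^2$ gives $R_2(x)={\rm erf}\sqrt{6x^3}$, so the error is exponentially small.

Finally, a product of two standard exponential variables has pdf
\be
2K_0(2\sqrt X)=\sqrt\pi\,X^{-1/4}e^{-2\sqrt X}\left(1-\frac1{16\sqrt X}+\cdots\right).
\ee
Here $f''(x)=\sqrt X$ and $\beta=1$, and we recover the constant $c_2=1/16$ of Theorem~5.

\section*{Appendix}
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Proofs of the bounds and construction of the exceptional tails}

We write $g=f''$ and denote the standard Gaussian pdf by $\varphi$. Constants $C$ may change from line to line. In Lemmas 1--3 they do not depend on $n$. Note that $1/24\le c_n\le1/16\le a_n\le3c_n$.

For a measurable $U:\mathbb R\to(-\infty,+\infty]$, put $\varphi_U=e^{-U}/\sqrt{2\pi}$ and
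\be
\Lambda_n(U)=\frac{\ln\left[\sqrt{2\pi n}\,\varphi_U^{*n}(0)\right]}{n-1},\qquad
\Lambda_\infty(U)=\ln\inf_\theta\int e^{\theta z}\varphi_U(z)\,dz .
\ee
These functionals decrease when $U$ increases. A change of variables shows that $L_n(x)=\Lambda_n(U_x)$ for $2\le n\le\infty$, where
\be
U_x(z)=f(x+\sigma z)-f(x)-f'(x)\sigma z,\qquad \sigma=\sigma(x).
\ee

For admissible $p$ we have
\be
U_x(z)\to z^2/2\ \hbox{ locally uniformly},\qquad U_x(z)\ge3|z|\ \hbox{ for }|z|\ge10,
\label{Ux}
\ee
the inequality holding for large $x$. The first statement follows from (ii), because $U_x''(z)=g(x+\sigma z)/g(x)$. For the second, integrability of $p$ allows us to assume $f'(x_0)>0$. Then $\tilde f(y)=f(\max(y,x_0))$ is convex, and $f\ge\tilde f-C$ since $p$ is bounded. The corresponding convex function $\tilde U_x$ vanishes at $0$ and eventually exceeds $40$ at $\pm10$, so $\tilde U_x\ge4|z|$ for $|z|\ge10$. Finally, $U_x\ge\tilde U_x-C$, and the two functions differ only where $|z|\ge(x-x_0)/\sigma$, a quantity which tends to infinity.

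\head{Lemma 1} {\it {\rm (a)} If a family $U_x$ satisfies {\rm(\ref{Ux})}, then $\Lambda_\infty(U_x)\to0$, the minimizing $\theta$ tends to $0$, and $(n-1)\Lambda_n(U_x)-n\Lambda_\infty(U_x)\to0$ uniformly in $2\le n<\infty$.

{\rm (b)} Let $\epsilon>0$ be small, $|A|\le\epsilon$ and $|B|\le2\epsilon^2$. Suppose that
\be
\left|U(z)-\frac{z^2}2-\frac{Az^3}6-\frac{Bz^4}{24}\right|\le\epsilon^3|z|^5\quad\hbox{for }|z|\le\epsilon^{-1/4},
\label{window}
\ee
and that $U(z)\ge3|z|$ elsewhere. Then, uniformly in $U$ and in $2\le n\le\infty$,
\be
\Lambda_n(U)=-a_nB+(a_n-c_n)A^2+O(\epsilon^3).
\label{expansion}
\ee}

In both cases $\varphi_U\le Ce^{-3|z|}$. Hence the convex function $Z(\theta)=\int e^{\theta z}\varphi_U\,dz$ tends to $e^{\theta^2/2}$ in $C^2[-1,1]$, as $x\to\infty$ or $\epsilon\to0$. Its minimum is thus attained at a point $\theta=O(|Z'(0)|)$. For this $\theta$, the function $\mu=e^{\theta z}\varphi_U/Z(\theta)$ is a pdf with mean zero, and
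\be
(n-1)\Lambda_n=n\Lambda_\infty+\ln I_n,\qquad I_n=\sqrt{2\pi n}\,\mu^{*n}(0)=\sqrt{\frac n{2\pi}}\int\hat\mu(\xi)^n\,d\xi .
\label{tilt}
\ee

We use the norm $\|h\|=\sup_z e^{|z|}|h(z)|$. If $\int h=\int zh=0$, then
\be
|\hat h(\xi)|\le C\|h\|\min(1,\xi^2),\qquad \|\hat h\|_{L^2}\le C\|h\| .
\label{fourier}
\ee
Put $\eta=\|\mu-\varphi\|$, which tends to zero, and $\Delta=\hat\mu-e^{-\xi^2/2}$. For small $\eta$, the function $e^{-\xi^2/2}+|\Delta|$ is at most $e^{-\xi^2/4}$ on $|\xi|\le1$, and at most $3/4$ elsewhere. The binomial formula gives
\be
I_n=1+\sqrt{\frac n{2\pi}}\int\left[ne^{-(n-1)\xi^2/2}\Delta+\binom n2e^{-(n-2)\xi^2/2}\Delta^2\right]d\xi+O(\eta^3).
\label{binomial}
\ee
Indeed, there is no remainder for $n=2$, and for $n\ge3$ it is at most
\[
C\eta^3n^{7/2}\left[\int_{-1}^1\xi^6e^{-(n-3)\xi^2/4}\,d\xi+(3/4)^{n-3}\right]\le C\eta^3 .
\]
By (\ref{fourier}), the linear and quadratic forms in $\mu-\varphi$ that appear in (\ref{binomial}) are bounded for the norm $\|\cdot\|$, uniformly in $n$. For $n=2$ this uses the $L^2$ bound. Thus $I_n=1+O(\eta)$, which proves (a).

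In case (b), $\theta=O(\epsilon)$. We expand the exponential for $|z|\le\epsilon^{-1/4}$; outside this window all terms are $O(\epsilon^3e^{-|z|})$. Up to $O(\epsilon^3)$ in norm,
\[
e^{\theta z}\varphi_U=\varphi\left[1+\Big(\theta z-\frac{Az^3}6\Big)+\frac12\Big(\theta z-\frac{Az^3}6\Big)^2-\frac{Bz^4}{24}\right].
\]
The mean vanishes, so $\theta=A/2+O(\epsilon^3)$. We may therefore replace $\theta z-Az^3/6$ by $-AH_3/6$, where the $H_j$ are the monic Hermite polynomials. Since $H_3^2=H_6+9H_4+18H_2+6$ and $z^4=H_4+6H_2+3$, we find, again up to $O(\epsilon^3)$,
\[
\Lambda_\infty=\frac{A^2}{12}-\frac B8,\qquad
\mu=\varphi\left[1-\frac A6H_3+\frac{A^2-B}4H_2+\frac{3A^2-B}{24}H_4+\frac{A^2}{72}H_6\right].
\]
The remainder in $\mu$ has zero integral and zero first moment, so it contributes $O(\epsilon^3)$ to (\ref{binomial}). The Fourier transform of $\varphi H_j$ is $(i\xi)^je^{-\xi^2/2}$, and so
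\[
I_n=1-\frac{A^2-B}4+\frac{3A^2-B}{8n}-\frac{5A^2}{24n}+O(\epsilon^3).
\]
Substitution in (\ref{tilt}) gives (\ref{expansion}). QED.

\head{Lemma 2} {\it Let $p$ be admissible, let $x$ be large, and let $J=[x-r,x+r]\subset[x_0,\infty)$, with $\epsilon=\sigma(x)/r$ below a small absolute constant. Let $\Psi\in C^3(J)$ satisfy $|\Psi^{(j)}|\le r^{-j}$ for $j=1,2,3$. If $\ln g-\Psi$ attains its maximum over $J$ at $x$, then for $2\le n\le\infty$
\be
g(x)L_n(x)\ge-a_n\Psi''(x)-c_n\Psi'(x)^2-C\sigma(x)/r^3 .
\ee
If it attains its minimum at $x$, the reverse inequality holds, with $+C\sigma(x)/r^3$.}

\medskip
For $|z|\le\epsilon^{-1/4}$, define $V$ by $V(0)=V'(0)=0$ and $V''(z)=e^{\Psi(x+\sigma z)-\Psi(x)}$. Then $|V^{(5)}|\le5e\,\epsilon^3$. Hence $V$ satisfies (\ref{window}), with $A=\sigma\Psi'(x)$ and $B=\sigma^2[\Psi''(x)+\Psi'(x)^2]$.

At a maximum, $U_x''\le V''$ in the window. We put $V=+\infty$ outside it and get $U_x\le V$ everywhere. At a minimum, we put $V=3|z|$ outside, and (\ref{Ux}) gives $U_x\ge V$ everywhere. The monotonicity of $\Lambda_n$ and Lemma~1(b) give the result. QED.

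\medskip
We treat sums and products together, with the following conventions:
\begin{center}
\begin{tabular}{llll}
for Theorems 1--3: & $t=\ln x$, & $\ell(x)=x$, & $\nu=1$;\\
for Theorem 5: & $t=x$, & $\ell(x)=1$, & $\nu=0$.
\end{tabular}
\end{center}
In both cases $p$ is admissible and $\sigma/\ell\to0$. Put
\be
w(t)=\ln g(x),\qquad E(t)=\ell(x)^2g(x)L_{n(x)}(x),
\ee
and let a dot denote $d/dt$. We call $t$ an {\em $h$-maximum} of a function if it maximizes that function over $[t-h,t+h]$, and define an $h$-minimum likewise.

Let $\psi$ be of class $C^3$ on this interval, with its first three derivatives bounded by $K_1$. Apply Lemma~2 to $\Psi(x)=\psi(t)$, with $r$ a small multiple of $\ell(x)$. If $t$ is an $h$-maximum of $w-\psi$, we obtain
\be
E(t)\ge-a_n\ddot\psi(t)+\nu a_n\dot\psi(t)-c_n\dot\psi(t)^2-C\sigma(x)/\ell(x),\qquad n=n(x).
\label{touch}
\ee
At an $h$-minimum the reverse inequality holds, with $+C\sigma/\ell$. Both are valid for $t\ge t_0$, where $t_0$ and $C$ depend only on $p$, $h$ and $K_1$.

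The next lemma extends the control of $g$ from the small scale $\sigma$ to the scale $\ell$.

\head{Lemma 3} {\it If $E\ge-K$ for large $t$, with $K>0$, then there is $C$ such that, for every $h>0$,
\be
\limsup_{t\to\infty}\ \sup_{|\tau|\le h}|w(t+\tau)-w(t)|\le Ch .
\label{lip}
\ee}

Fix $\delta\in(0,1)$ and let $y$ be large. For $d=|x-y|<\ell(y)/2$, put $D=\ell(y)/2-d$ and
\be
\Psi_\lambda(x)=\ln g(y)-2\delta+\delta\left(1+\frac d{\sigma(y)}\right)^{-1/2}+\lambda\ln\left(1-\frac{2d}{\ell(y)}\right).
\ee
The ratio $(\Psi_0-\ln g)/|\ln(1-2d/\ell(y))|$ is negative for small $d$ and tends to zero as $D\to0$. So there is a least $\lambda\ge0$ such that $\Psi_\lambda\le\ln g$ on the whole interval. If this $\lambda$ is positive, equality holds at some point $x$ with $d>0$ and $D>0$. We claim that $\lambda\le\lambda_0=\max(6,\sqrt{50K})$ for all large $y$.

Let $y\to\infty$ through values for which $\lambda\ge6$, and let $x$ be a point of equality. Since $g(x)\le e^{-\delta}g(y)$, condition (ii) forces
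\be
d/\sigma(x)\to\infty,\qquad d/\sigma(y)\to\infty .
\label{far}
\ee
Move from $x$ towards $y$ by the distance $\sigma(x)$. Then $\Psi_\lambda$, and hence $\ln g$, increases by at least $\lambda\ln(1+\sigma(x)/D)$. By (ii) this increase tends to zero, so
\be
\lambda\sigma(x)/D\to0 .
\label{gentle}
\ee

Take $r=\frac14\min(d,D/\lambda)$. Direct differentiation shows that $|\Psi_\lambda^{(j)}|\le r^{-j}$ on $[x-r,x+r]$ for $j=1,2,3$. Also $\sigma(x)/r\to0$, by (\ref{far}) and (\ref{gentle}). At the point $x$ we eventually have
\[
(\Psi_\lambda')^2\ge\frac{\lambda^2}{D^2},\qquad
\Psi_\lambda''\ge\frac{\delta\,\sigma(y)^{1/2}}{2d^{5/2}}-\frac\lambda{D^2}.
\]
Since $c_n\lambda^2-a_n\lambda\ge\lambda^2/48$ for $\lambda\ge6$, Lemma~2 at a minimum gives
\be
g(x)L_{n(x)}(x)\le-\frac Q{48}+\frac{C\sigma(x)}{r^3},\qquad
Q=\frac{\delta\,\sigma(y)^{1/2}}{d^{5/2}}+\frac{\lambda^2}{D^2}.
\ee

The error term is $o(Q)$. If $d\ge D/\lambda$, this follows from (\ref{gentle}). If $d<D/\lambda$, the last term of $\Psi_\lambda(x)$ equals $-\lambda\ln(1+d/D)\ge-1$. Then $g(x)\ge e^{-3}g(y)$, so $\sigma(x)\le C\sigma(y)$, and (\ref{far}) gives $\sigma(x)/d^3=o(\sigma(y)^{1/2}d^{-5/2})$.

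As $D\le\ell(x)$, we eventually get $-K\le\ell(x)^2g(x)L_{n(x)}(x)\le-\lambda^2/50$. This proves the claim. Consequently, for large $y$ and all $x$ in the interval,
\[
\ln g(x)\ge\ln g(y)-2\delta+\lambda_0\ln\left(1-2|x-y|/\ell(y)\right).
\]
Here $\delta$ is arbitrary and $\lambda_0$ does not depend on it. Exchanging $x$ and $y$, we obtain (\ref{lip}) for $h\le1/10$. Larger $h$ are handled by subdivision. QED.

\head{Lemma 4} {\it If $E$ is bounded below for large $t$, the limit points of $w(t)/t$ form a compact interval $[\rho_-,\rho_+]$, and every $\rho$ in this interval satisfies
\be
\liminf E\ \le\ \nu a_N\rho-c_N\rho^2\ \le\ \limsup E .
\label{sandwich}
\ee}

The function $w$ is continuous, and $w(t)=O(t)$ by (\ref{lip}). This gives the first statement.

Fix $\delta\in(0,1)$. Choose large $T_1$, $T_2\ge2T_1$ and $T_3\ge2T_2$ such that $|w(T_i)-\rho T_i|\le\delta T_i/10$, and let
\[
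\psi_\pm(t)=\rho t\pm\delta\sqrt{1+(t-T_2)^2}.
\]
At $T_2$ we have $w-\psi_+\ge-\delta T_2/10-\delta$. On $[T_1,T_1+1]$ and on $[T_3-1,T_3]$, (\ref{lip}) gives $w-\psi_+\le-2\delta T_2/5+O(1)$. So the maximum of $w-\psi_+$ over $[T_1,T_3]$ is a $1$-maximum. Since $|\dot\psi_+-\rho|\le\delta$ and $|\ddot\psi_+|\le\delta$, inequality (\ref{touch}) gives
\[
\limsup E\ge\nu a_N\rho-c_N\rho^2-O(\delta).
\]
We let $\delta\to0$. The minimum of $w-\psi_-$ gives the other inequality in the same way. QED.

\head{Proof of Theorem 1.} We may assume that $E$ is bounded for large $t$. Integrating $g$ twice gives $\rho_-+2\le\gamma\le\max(1,\rho_++2)$. The middle term of (\ref{sandwich}) is $c_N\rho(\rho_N-\rho)$. If $\gamma>1$, we take $\rho=\gamma-2$. If $\gamma=1$, we take $\rho=\rho_-\le-1$, where the modulus of this term is at least its modulus at $-1$. This proves (\ref{lower}).

For a pure power, $w$ is affine. We may then use (\ref{touch}) and its reverse with $\psi=w$, which gives equality. QED.

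\head{Proof of Theorem 5.} We may assume that $E$ is bounded below for large $t$. Since $g\to\infty$, we have $\rho_+\ge0$, and integrating twice gives $\beta\le\rho_+$. Now apply (\ref{sandwich}) with $\nu=0$ and $\rho=\rho_+$. In the stated example, $f=Ce^{\beta x}-kx+{\rm const}$, so $w$ is affine with slope $\beta$ and equality follows as before. QED.

\head{Proof of Theorem 2(a).} Here $E\to0$. Let $T_k\to\infty$. By (\ref{lip}) and the Arzel\`a--Ascoli argument, a subsequence of the functions $w(T_k+\tau)-w(T_k)$ converges locally uniformly to a continuous function $W(\tau)$. We claim that
\[
u(y)=\exp\left[W(\ln y)/\rho_N\right]
\]
is affine on $(0,\infty)$.

If $u$ is not convex, there is a quadratic $q$ with $q''<0$ such that $u-q$ has a strict local maximum, equal to zero, at some $y_0>0$. Put $\psi(\tau)=\rho_N\ln q(e^\tau)$ near $\ln y_0$. Since $a_N=c_N\rho_N$,
\be
-a_N\ddot\psi+a_N\dot\psi-c_N\dot\psi^2=-a_N\rho_N\,\frac{y^2q''}{q(y)}>0,\qquad y=e^\tau .
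\label{affine}
\ee
The function $W-\psi$ has a strict local maximum at $\ln y_0$. Hence, for some fixed $h>0$, the functions $w(T_k+\tau)-\psi(\tau)$ have $h$-maxima at points $\tau_k\to\ln y_0$. Then (\ref{touch}) and (\ref{affine}) contradict $E\to0$. So $u$ is convex, and the same argument with minima shows that it is concave. Since $u>0$ and $u(1)=1$, we get $u(y)=1-\alpha+\alpha y$ with $0\le\alpha\le1$.

Now define the continuous function
\[
\alpha(T)=\exp\left[\frac{w(T+\ln2)-w(T)}{\rho_N}\right]-1 .
\]
We have shown that its limit points lie in $[0,1]$. Moreover, if $T_k\to\infty$ and $\alpha(T_k)\to\alpha$, then, locally uniformly in $\tau$,
\[
w(T_k+\tau)-w(T_k)\to\rho_N\ln(1-\alpha+\alpha e^\tau),\qquad
\alpha(T_k+\tau)\to\frac{\alpha e^\tau}{1-\alpha+\alpha e^\tau}.
\]
The last function is strictly increasing in $\tau$ when $0<\alpha<1$. So $\alpha(T)$ cannot converge to a point of $(0,1)$. Nor can it cross a subinterval $[\alpha_1,\alpha_2]$ of $(0,1)$ downwards at arbitrarily large times, as one sees by taking for $T_k$ the last visit to $\alpha_2$ in each crossing. Hence $\alpha(T)$ tends to $0$ or to $1$. It follows that
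\be
w(t)=\rho t+v(t),\qquad \rho\in\{0,\rho_N\},\qquad v(t+\tau)-v(t)\to0,
\label{slow}
\ee
locally uniformly in $\tau$. This is the asserted regular variation. QED.

\head{Proof of Theorem 2(b).} Take $n(x)=N$ and drop the subscripts of $a_N$ and $c_N$. We must show that $v$ in (\ref{slow}) has a finite limit. We know that $v=o(t)$ and that $|E|+\sigma/x=O(e^{-2\kappa t})$ for some $\kappa\in(0,1/4]$. For $\psi=\rho t+\chi$, the main term in (\ref{touch}) is
\be
{\cal E}\chi=
\begin{cases}
-a\ddot\chi+a\dot\chi-c\dot\chi^2&\hbox{if }\rho=0,\\
-a\ddot\chi-a\dot\chi-c\dot\chi^2&\hbox{if }\rho=\rho_N .
\end{cases}
\label{calE}
\ee

Suppose first that $\rho=0$. Take $\chi=\eta t-e^{-\kappa t}$ with $0<\eta\le1/4$. For $t\ge0$,
\[
{\cal E}\chi\ge\tfrac12a\kappa e^{-\kappa t},\qquad {\cal E}(-\chi)\le-\tfrac12a\kappa e^{-\kappa t}.
\]
By (\ref{touch}) and its reverse, neither of the functions $\pm v-\chi$ has a $1$-maximum beyond some $T_0$, which does not depend on $\eta$. Both functions tend to $-\infty$. Their maxima over $[T,\infty)$, for $T\ge T_0$, are therefore attained in $[T,T+1]$. Letting $\eta\to0$ gives
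\[
\pm v(t)\le\max_{[T,T+1]}(\pm v)+e^{-\kappa T}\qquad(t\ge T).
\]
Together with (\ref{slow}), this is Cauchy's criterion for $v$.

Suppose next that $\rho=\rho_N$. Fix $\eta\in(0,1)$ and take $\chi=\eta e^{-\kappa(t-T)}$ for $t\ge T$. Then
\[
{\cal E}\chi\ge\tfrac12a\kappa\chi,\qquad {\cal E}(-\chi)\le-\tfrac12a\kappa\chi,\qquad \chi\ge\eta e^{-\kappa t}.
\]
So, for $T$ large and any $T'\ge T+2$, the maximum of $\pm v-\chi$ over $[T,T']$ lies within distance $1$ of an endpoint. It does not lie in $[T,T+1]$, because by (\ref{slow}) the value at $T+2$ is larger. Hence
\[
\pm v(T)-\eta\le\max_{[T'-1,T']}(\pm v)\le\pm v(T')+\eta .
\]
Thus $|v(T')-v(T)|\le2\eta$, and $v$ again converges. QED.

\head{Proof of Theorem 3.} Fix $N$. Let $\omega$ be a smooth nondecreasing function, equal to $1$ for $x\le0$ and to $x$ for $x\ge2$. Put
\be
G_0=\omega^{\rho_N},\qquad G_\pm=G_0\exp(\pm\omega^{-1/2}).
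\ee
To each measurable $g$ with $G_-\le g\le G_+$ we associate its second primitive $f$, normalized by $f'(0)=0$ and $\int e^{-f}=1$. The quantity
\[
F_x(h)=f(x+h)-f(x)-f'(x)h=\int_0^h(h-y)\,g(x+y)\,dy
\]
increases with $g$, for either sign of $h$, and is at least $h^2/(2e)$. For finite $N$, with $h_N=-h_1-\cdots-h_{N-1}$, define
\be
M[g](x)=2\pi\left[\sqrt N\int e^{-\sum_{i=1}^NF_x(h_i)}\,dh_1\cdots dh_{N-1}\right]^{-\frac2{N-1}} .
\label{M}
\ee
For $N=\infty$, define
\be
M[g](x)=2\pi\left[\inf_\theta\int e^{\theta h-F_x(h)}\,dh\right]^{-2}.
\label{Minf}
\ee
Then $L_N=\frac12\ln(g/M[g])$, and $M[g]$ increases with $g$.

The function $M[g]$ is of class $C^1$. Indeed, the brackets in (\ref{M}) and (\ref{Minf}) equal $\sqrt NP_N(Nx)e^{Nf(x)}$ and $e^{s(x)+f(x)}$, and $f$ is $C^1$. So is $P_N$, because $p'$ is bounded and continuous. The function $s$ is smooth, because $p$ is positive on $\mathbb R$ and has all its exponential moments.

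The pdf's associated with $G_\pm$ are admissible, with $w=\rho_Nt\pm e^{-t/2}$ for large $t$. We use (\ref{touch}) and its reverse with $\psi=w$. By (\ref{calE}),
\[
E(t)=\pm\tfrac14a_Ne^{-t/2}+O(e^{-t}).
\]
Hence there is $x_1$ such that
\be
M[G_+]\le G_+,\qquad M[G_-]\ge G_-\qquad\hbox{on }[x_1,\infty).
\label{barriers}
\ee

Choose a smooth $\zeta$ with values in $[0,1]$, equal to $0$ for $x\le x_1$ and to $1$ for $x\ge x_1+1$. The map
\[
{\cal T}g=\zeta M[g]+(1-\zeta)G_0
\]
preserves order. By (\ref{barriers}), it also preserves the bounds $G_-\le g\le G_+$. The iterates ${\cal T}^kG_-$ therefore increase pointwise to a function $g$ within these bounds. Along the iteration, the integrals in (\ref{M}) and (\ref{Minf}) decrease to those for $g$, by dominated convergence. A decreasing limit commutes with the infimum over $\theta$. Thus $g={\cal T}g$.

It follows that $g$ is $C^1$, that $g\sim x^{\rho_N}$, and that $L_N=0$ on $[x_1+1,\infty)$. In particular, the associated pdf is admissible.

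It remains to show that $\sigma(\ln g)'=f'''/(f'')^{3/2}$ tends to zero. For finite $N$, differentiation of $g=M[g]$ gives
\[
\sigma(\ln g)'=\frac2{N-1}\Big\langle\sum_{i=1}^NU_x'(z_i)\Big\rangle ,
\]
where the average is over the hyperplane $\sum z_i=0$, with weight $e^{-\sum U_x(z_i)}$. We have $U_x'(z)\to z$, and the bounds on $g$ give $|U_x'(z)|\le C(1+|z|)^4$. By (\ref{Ux}) and dominated convergence, the average tends to the Gaussian average of $\sum z_i$, which is zero.

For $N=\infty$ we have $\sigma(\ln g)'=-2\sigma(s'+f')=2\theta$, where $\theta$ is the minimizer in $\Lambda_\infty(U_x)$. This tends to zero by Lemma~1(a). QED.

\end{document}
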